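# A Geometric Analysis of False Confidence in Bayesian Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian learner has false confidence in a hypothesis when the hypothesis is false, yet its posterior probability exceeds a level $c$ with frequency greater than $1-c$. Such hypotheses are known to exist, but identifying them has remained open, even in the Gaussian location model. For regression with Gaussian noise and any log-concave prior, including every Gaussian process prior, we prove that each hypothesis has a single critical level. False confidence occurs at all levels below it and at no others. We bound this level in terms of the mean posterior probability, with no dependence on the dimension. Under the flat prior, we show that a hypothesis is free of false confidence if and only if it is an open convex set together with a null set. We also show that the known sufficient condition for false confidence at all levels is necessary. In large samples, the critical level of a smooth hypothesis tends to $0$ or $1$ according to the sign of a weighted mean curvature. Finally, we characterize asymptotic false confidence in all regular parametric models, by a condition that involves neither the likelihood nor the prior.

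## 1. Introduction

Bayesian learning attaches probabilities to statements about an unknown parameter or function, and many algorithms act once such a probability passes a threshold. The statement may be that an arm is the best one [17], that a configuration satisfies a constraint [10], or that one classifier outperforms another [3].

False confidence (defined in Section 2.1) is the failure of this practice. If a hypothesis $H$ is false, one would like its posterior probability to exceed $0.95$ on at most $5\%$ of the datasets. Balch, Martin, and Ferson [2] proved that essentially every continuous posterior violates this requirement, by an arbitrary margin, for some $H$. Their theorem is a main argument for replacing posteriors with possibility measures and credal sets [7, 16]. It does not tell a user whether the hypothesis at hand is affected.

Martin [14] posed the problem of determining which hypotheses are afflicted. For the Gaussian location model with a flat prior, he gave a sufficient condition: roughly, complements of convex sets are afflicted. Kaplan and Zhuo [13] studied the same question in the language of Bayesian tests. They showed that the size of the test is exact when the null $H^c$ is a half-space, and inflated when $H^c$ is properly contained in one. For the remaining sets, they found that it can fall on either side of the nominal level. For smooth boundaries, asymptotic expansions at a fixed level relate the error to curvature [8, 9, 19]. To our knowledge, no necessary and sufficient condition was available.

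**Contributions.** We solve the problem in the model in which it was posed, and extend the answer to other priors and likelihoods.

- *A single critical level.* In Section 3, we prove that the posterior probability of any hypothesis is distributed as a uniform variable shrunk toward one point $c^\star$. False confidence occurs exactly at the levels below $c^\star$. This holds at every sample size for Gaussian process regression, and for linear regression with any log-concave prior.

- *Convexity.* In Section 4, we determine when $c^\star=0$ and when $c^\star=1$ under the flat prior. The hypotheses free of false confidence are the essentially convex ones, and the half-space condition of [13, 14] is necessary for affliction at all levels. For open connected hypotheses, convexity is also equivalent to safety at one fixed level under all designs.

- *Large samples.* In Section 5, we obtain a zero-one law for smooth hypotheses. We also give an asymptotic characterization for arbitrary Borel hypotheses in regular parametric models, such as logistic regression.

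The finite-sample results assume Gaussian noise of known variance. Those for other likelihoods are asymptotic. Section 2 collects the definitions and the two classical theorems that we use throughout, and Section 6 lists what remains open.

## 2. Background

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density. The letter $\xi$ denotes a standard normal variable, and $Z$ a standard normal vector with law $\gamma$.

### 2.1. False Confidence

Let the data $X$ have law $P_\theta$, where $\theta$ belongs to a measurable space $\Theta$. Let $\Pi_x$ be the posterior given $X=x$. A *hypothesis* is a measurable set $H\subseteq\Theta$.

**Definition 1 (Afflicted and Safe Hypotheses).** Fix $c\in(0,1)$. The hypothesis $H$ is *afflicted at level $c$* if

$$
P_\theta\big[\Pi_X(H)>c\big]>1-c \tag{1}
$$

for some $\theta\notin H$. Otherwise it is *safe at level $c$*. It is *safe* if it is safe at every level.

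Thus $H$ is safe exactly when $1-\Pi_X(H)$ is a valid p-value for the null $H^c$. Earlier work uses the event $\Pi_X(H)\ge c$. In the Gaussian models below, $x\mapsto\Pi_x(H)$ is real analytic, so the two versions agree unless this map is constant.

### 2.2. Gaussian Isoperimetry and Transport

The Gaussian isoperimetric inequality [4, 20] states that if $\gamma(A)\ge\Phi(t)$, then the set of points within distance $r$ of $A$ has measure at least $\Phi(t+r)$. We use it in the following standard form.

**Lemma 2 (Monotone Representation).** *If $f:\mathbb R^k\to\mathbb R$ is $L$-Lipschitz, then $f(Z)$ has the law of $T(\xi)$ for a nondecreasing $L$-Lipschitz function $T:\mathbb R\to\mathbb R$.*

*Proof.* Put $T(t)=\inf\{a:\gamma(f\le a)\ge\Phi(t)\}$. Then $T$ is nondecreasing, and $T(\xi)$ has the required law. The set $\{f\le T(t)\}$ has measure at least $\Phi(t)$, and its $r$-neighborhood lies in $\{f\le T(t)+Lr\}$. Hence $T(t+r)\le T(t)+Lr$. $\square$

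**Lemma 3 (Caffarelli's Contraction Theorem [5]).** *Let a probability measure on $\mathbb R^k$ have density proportional to $\exp(-|y|^2/(2L^2)-F(y))$, with $F:\mathbb R^k\to(-\infty,\infty]$ convex. Then it is the image of $\gamma$ under an $L$-Lipschitz map.*

## 3. The Posterior Probability as a Shrunken Uniform

In this section, we show that the levels at which a hypothesis is afflicted always form an interval starting at zero. No assumption is placed on the hypothesis.

### 3.1. Setup

Let $\mu:\Theta\to\mathbb R^n$ be measurable. In regression, $\mu(\theta)$ is the vector of predictions at the $n$ training inputs, divided by the noise standard deviation. Let $Q$ be a nonzero, possibly improper, prior on $\Theta$. We impose two conditions.

**(i)** *Gaussian noise.* Under $P_\theta$, we have $X=\mu(\theta)+Z$.

**(ii)** *Log-concave prior.* The image of $Q$ under $\mu$ has a density $e^{-V}$ with respect to Lebesgue measure on an affine subspace of $\mathbb R^n$. Here $V$ takes values in $(-\infty,\infty]$, and $V(y)-\rho|y|^2/2$ is convex for some $\rho\ge0$.

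Put $L=(1+\rho)^{-1/2}\le1$. The posterior is

$$
\Pi_x(H)=\frac{\int_H e^{x\cdot\mu-|\mu|^2/2}\,dQ}{\int_\Theta e^{x\cdot\mu-|\mu|^2/2}\,dQ}. \tag{2}
$$

Both integrals are finite for every $x$, because $V$ has an affine minorant.

Linear images of log-concave probability measures are log-concave. So (ii) covers linear regression with Gaussian or Laplace priors, possibly restricted to a convex set. It covers the flat prior when the design has full column rank. It also covers Gaussian process regression with any kernel. In that case $\Theta$ is a function space and $L^2=\lambda/(\lambda+\sigma^2)$, where $\lambda>0$ is the largest eigenvalue of the Gram matrix and $\sigma^2$ is the noise variance.

### 3.2. Main Result

**Theorem 4 (The Critical Level).** *Assume (i) and (ii). For every hypothesis $H$ and every $\theta\in\Theta$, there is a number $c^\star=c^\star(H,\theta)\in[0,1]$ with the following properties.*

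*(a) For $c\in(0,1)$, inequality (1) holds if and only if $c<c^\star$.*

*(b) Under $P_\theta$, the variable $\Pi_X(H)$ can be coupled with a uniform variable $U$ on $(0,1)$ so that it always lies between $U$ and $c^\star$. In particular,*

$$
\frac{1-(1-c^\star)^2}{2}\;\le\;\mathbb E_\theta\,\Pi_X(H)\;\le\;\frac{1+(c^\star)^2}{2}. \tag{3}
$$

*(c) Suppose that $Q(H)>0$ and $Q(H^c)>0$, and let $m=m(H,\theta)$ be the median of $\Phi^{-1}(\Pi_X(H))$ under $P_\theta$. Then*

$$
P_\theta\big[\Pi_X(H)>\Phi(m+Lt)\big]\le1-\Phi(t)\qquad\text{for all }t\ge0.
$$

*If $L<1$, then $\Phi^{-1}(c^\star)$ lies between $m$ and $m/(1-L)$.*

We call $c^\star(H)=\sup_{\theta\notin H}c^\star(H,\theta)$ the *critical level* of $H$, with $\sup\emptyset=0$. By (a), $H$ is afflicted at level $c$ if and only if $c<c^\star(H)$.

The proof rests on one lemma. For the flat prior, the lemma follows from an inequality of Bakry and Ledoux [1], and it is familiar from randomized smoothing [18]. We need it for all log-concave priors.

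**Lemma 5 (The Probit of the Posterior is Lipschitz).** *Assume (i) and (ii), and let $Q(H)>0$ and $Q(H^c)>0$. Then $u(x)=\Phi^{-1}(\Pi_x(H))$ is $L$-Lipschitz on $\mathbb R^n$.*

*Proof.* Write $p(x)=\Pi_x(H)\in(0,1)$. The integrals in (2) are everywhere finite Laplace transforms, so we may differentiate under the integral sign. Fix $x$ and a unit vector $v$, and put $Y=v\cdot\mu$. Then

$$
v\cdot\nabla p(x)=\operatorname{Cov}_{\Pi_x}(\mathbf 1_H,Y).
$$

Under $\Pi_x$, the vector $\mu$ has density proportional to $\exp(-V(y)-|x-y|^2/2)$ on the subspace in (ii). By Lemma 3, it is distributed as an $L$-Lipschitz function of a standard normal vector. By Lemma 2, $Y$ then has the law of $S(\xi)$, with $S$ nondecreasing and $L$-Lipschitz.

Let $J=\mathbf 1[\xi>-u(x)]$, which has mean $p(x)$, and let $a=S(-u(x))$. We have

$$
\mathbb E_{\Pi_x}[\mathbf 1_HY]\le a\,p(x)+\mathbb E_{\Pi_x}(Y-a)_+=\mathbb E[J\,S(\xi)].
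$$

Both $J$ and $L\xi-S(\xi)$ are nondecreasing functions of $\xi$, so their covariance is nonnegative. Therefore

$$
v\cdot\nabla p(x)\le\operatorname{Cov}(J,S(\xi))\le L\operatorname{Cov}(J,\xi)=L\,\varphi(u(x)).
$$

Since $v$ is arbitrary and $\nabla p=\varphi(u)\nabla u$, we obtain $|\nabla u|\le L$. $\square$

*Proof of Theorem 4.* If $Q(H)=0$, then $\Pi_x(H)\equiv0$ and we take $c^\star=0$. If $Q(H^c)=0$, then $\Pi_x(H)\equiv1$ and we take $c^\star=1$. Otherwise, Lemmas 5 and 2 show that $\Pi_X(H)$ has the law of $\Phi(T(\xi))$, with $T$ nondecreasing and $L$-Lipschitz.

*Part (a).* Let $c=\Phi(t)$. The set $\{s:T(s)>t\}$ has the form $(\tau,\infty)$ with $\tau\in[-\infty,\infty]$. Hence

$$
(1)\iff\tau<t\iff T(t)>t.
$$

Because $L\le1$, the continuous function $T(t)-t$ is nonincreasing. It is therefore positive exactly on a set $(-\infty,t^\star)$, with $t^\star\in[-\infty,\infty]$. Put $c^\star=\Phi(t^\star)$.

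*Part (b).* If $t^\star$ is finite, then $T(t^\star)=t^\star$. By monotonicity, $s<T(s)\le t^\star$ for $s<t^\star$, and $t^\star\le T(s)\le s$ for $s\ge t^\star$. These inequalities also hold when $t^\star$ is infinite. So $\Phi(T(\xi))$ lies between $U=\Phi(\xi)$ and $c^\star$. The two bounds in (3) are $\mathbb E\min(U,c^\star)$ and $\mathbb E\max(U,c^\star)$.

*Part (c).* The median is $m=T(0)$. For $t\ge0$ we have $T(t)\le m+Lt$, so $T(\xi)>m+Lt$ implies $\xi>t$.

If $L<1$, then $t^\star$ is finite, and $t^\star=T(t^\star)=m+\ell t^\star$ for some $\ell\in[0,L]$. Thus $t^\star=m/(1-\ell)$. $\square$

**Remark 1 (Misspecification).** The proof applies to any mean vector in place of $\mu(\theta)$. In particular, the true regression function need not lie in the support of the prior.

**Remark 2 (Role of Log-Concavity).** Condition (ii) cannot be dropped. Let $\Theta=\mathbb R$ and $\mu(\theta)=\theta$, let $Q$ be uniform on $\{-2,2\}$, and take $H=\{2\}$ and $\theta=0$. Then $\Pi_X(H)=1/(1+e^{-4X})$. Inequality (1) fails at $c=1/2$. It holds at $c=0.95$, where its left side is about $0.23$.

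### 3.3. Implications

A check at one level certifies all higher levels. By (3), a check of the mean can be enough:

$$
\sup_{\theta\notin H}\mathbb E_\theta\,\Pi_X(H)\le\frac{1-\alpha^2}{2}
\quad\Longrightarrow\quad
H\text{ is safe at every level }c\ge1-\alpha. \tag{4}
$$

For instance, suppose that a Gaussian process gives a false statement probability at most $0.498$ on average. Then it gives that statement probability above $0.95$ on at most $5\%$ of the datasets. Markov's inequality would only bound this frequency by about $52\%$. The kernel, the sample size, and the complexity of the statement play no role.

Part (c) also repairs an afflicted hypothesis. If $\bar m=\sup_{\theta\notin H}m(H,\theta)$ is finite, then

$$
\Phi\Big(\big(\Phi^{-1}(\Pi_X(H))-\bar m\big)/L\Big)
$$

is a degree of confidence that is safe at all levels $c\ge1/2$. A probit shift of this kind is used in [8] as an asymptotic correction. Here it carries a finite-sample guarantee.

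## 4. Safe Hypotheses as Convex Sets

We now turn to the model studied in [14], where the extreme values of the critical level have exact geometric descriptions.

### 4.1. Setup

**(iii)** *Gaussian location model.* We have $\Theta=\mathbb R^d$ and $X\sim N(\theta,\Sigma)$, with $\Sigma$ positive definite. The prior is flat, so $\Pi_x=N(x,\Sigma)$.

This is linear regression with a flat prior. The observation $X$ is the least squares estimate, and $\Sigma$ is determined by the design and the noise variance. After multiplying $X$ by $\Sigma^{-1/2}$, conditions (i) and (ii) hold with $L=1$. Note that

$$
P_\theta[X\in A]=\Pi_\theta(A),\qquad\mathbb E_\theta\,\Pi_X(H)=N(\theta,2\Sigma)(H). \tag{5}
$$

A *half-space at $\theta$* is a set $\{\vartheta:v\cdot(\vartheta-\theta)>0\}$ with $v\ne0$. Null sets are understood with respect to Lebesgue measure.

### 4.2. Main Result

**Theorem 6 (Trichotomy).** *Assume (iii). Let $H$ be a Borel set and let $\theta\in\mathbb R^d$.*

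*(a) $c^\star(H,\theta)=0$ if and only if $H\setminus S$ is null for some half-space $S$ at $\theta$.*

*(b) $c^\star(H,\theta)=1$ if and only if, for some half-space $S$ at $\theta$, the set $S\setminus H$ is null and $H\setminus S$ is not.*

*(c) In all other cases $0<c^\star(H,\theta)<1$, and $P_\theta[\Pi_X(H)>1-\alpha]=o(\alpha)$ as $\alpha\downarrow0$.*

**Corollary 6.1 (Characterization of Safe Hypotheses).** *Under (iii), a Borel set $H$ is safe if and only if it is the union of an open convex set, possibly empty, and a null set.*

The "if" statements come from comparison with a half-space, as in [13, 14]. The converses are new, and they follow from the next lemma. Its proof averages the reciprocal of a posterior over the data, so that the likelihood cancels. The same cancellation is used for posterior densities in the theory of e-posteriors [12], [6, Section 4.5].

For measurable $g:\mathbb R^d\to[0,1]$, write $\Pi_x(g)=\int g\,d\Pi_x$.

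**Lemma 7 (Integrability of the Reciprocal Posterior).** *Assume (iii). Suppose that there is no half-space at $\theta$ on which $g$ vanishes almost everywhere. Then $\mathbb E_\theta[1/\Pi_X(g)]<\infty$, and $P_\theta[\Pi_X(g)\le c]=o(c)$ as $c\downarrow0$.*

*Proof.* After an affine change of variables, $\theta=0$ and $\Sigma=I$. Put

$$
\Lambda(x)=\int g(\vartheta)e^{x\cdot\vartheta}\,\gamma(d\vartheta).
$$

This function is continuous and positive, and $\Pi_x(g)=e^{-|x|^2/2}\Lambda(x)$. Hence

$$
\mathbb E_0\big[1/\Pi_X(g)\big]=(2\pi)^{-d/2}\int\frac{dx}{\Lambda(x)}.
$$

The map $v\mapsto\int g(\vartheta)(v\cdot\vartheta)_+^{d+1}\gamma(d\vartheta)$ is continuous on the unit sphere, and positive by assumption. Let $b>0$ be its minimum. Since $e^a\ge a_+^{d+1}/(d+1)!$, we get $\Lambda(x)\ge b|x|^{d+1}/(d+1)!$. So the integral is finite. Finally, by dominated convergence,

$$
P_0[\Pi_X(g)\le c]\le c\;\mathbb E_0\!\left[\frac{\mathbf 1[\Pi_X(g)\le c]}{\Pi_X(g)}\right]=o(c).\qquad\square
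$$

*Proof of Theorem 6.* If $S$ is the half-space at $\theta$ with direction $v$, then

$$
\Pi_X(S)=\Phi\big(v\cdot(X-\theta)/|\Sigma^{1/2}v|\big),
$$

which is uniform under $P_\theta$.

*Case 1: $H\setminus S$ is null for some $S$.* Then $\Pi_X(H)\le\Pi_X(S)$. So (1) never holds, and $c^\star=0$.

*Case 2: for some $S$, the set $S\setminus H$ is null and $H\setminus S$ is not.* Then $\Pi_x(H)>\Pi_x(S)$ for every $x$. The open set $\{x:\Pi_x(H)>c\}$ therefore contains the closed half-space $\{x:\Pi_x(S)\ge c\}$, which has probability $1-c$. It also contains a ball around a boundary point of that half-space. So (1) holds for every $c$, and $c^\star=1$.

*Case 3: neither of the above holds.* Then $H$ and $H^c$ both meet every half-space at $\theta$ in positive measure. Lemma 7 with $g=\mathbf 1_H$ shows that (1) holds for all small $c$. Lemma 7 with $g=\mathbf 1_{H^c}$ gives $P_\theta[\Pi_X(H)>1-\alpha]=o(\alpha)$. Hence $0<c^\star<1$.

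The three cases are exhaustive and their conclusions exclude each other, which proves the equivalences. $\square$

*Proof of Corollary 6.1.* Let $C\subseteq H$ be open and convex, with $H\setminus C$ null. If $\theta\notin H$, then $\theta\notin C$, so $C$ lies in a half-space at $\theta$. Theorem 6(a) shows that $H$ is safe.

Conversely, let $H$ be safe. Let $K$ be the support of Lebesgue measure restricted to $H$, and let $C$ be the interior of the convex hull of $K$. The set $H\setminus K$ is null, and so is the boundary of a convex set. Hence $H\setminus C$ is null.

If $\theta\notin H$, Theorem 6(a) places $K$ in the closure of a half-space at $\theta$, so $\theta\notin C$. Thus $C\subseteq H$. $\square$

### 4.3. Implications

Consider a linear model satisfying (iii). The statements "arm 1 is the best", "the regression function is monotone", and "the constraint holds throughout a given region" are convex, hence safe.

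In contrast, consider "at least one of $d$ candidates beats the baseline", that is, $\max_j\vartheta_j>0$ with $d\ge2$. At $\theta=0$, this falls under Theorem 6(b). For $d=10$ and $\Sigma=I$, its posterior probability exceeds $0.95$ with frequency about $0.999$.

In practice, levels of at least $1/2$ matter most, and at these levels some nonconvex hypotheses are safe. Define the *majority operator*

$$
M(H)=\{x:\Pi_x(H)>1/2\}.
$$

This is one step of the threshold scheme of Merriman, Bence, and Osher [15].

**Proposition 8 (Safety at High Levels).** *Under (iii), $H$ is safe at all levels $c\ge1/2$ if and only if $M(M(H))\subseteq H$. In particular, this holds if $M(H)\subseteq H$.*

*Proof.* By (5), inequality (1) with $c=1/2$ says that $\theta\in M(M(H))$. So $H$ is safe at level $1/2$ exactly when $M(M(H))\subseteq H$. Theorem 4(a) extends safety to all higher levels. The last claim holds because $M$ preserves inclusions. $\square$

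**Example 1 (Comparing Two Groups of Features).** Let $\Sigma=\sigma^2I$, and split the weights as $\vartheta=(a,b)$ with $a,b\in\mathbb R^k$. The hypothesis $H=\{|a|<|b|\}$ says that the second group of features matters more. It excludes the origin and meets every half-space at the origin in positive measure, so it is afflicted at low levels.

Under $\Pi_x$, the variables $|a|^2/\sigma^2$ and $|b|^2/\sigma^2$ are independent noncentral chi-squares. If $x\notin H$, the first is stochastically at least as large as the second, so $\Pi_x(H)\le1/2$. Thus $M(H)\subseteq H$, and $H$ is safe at all levels $c\ge1/2$, for every $k$ and $\sigma$. $\diamond$

### 4.4. One Level and All Designs

The exceptions allowed by Proposition 8 depend on the design. For connected hypotheses, they disappear once safety is required for every $\Sigma$.

**Theorem 9 (Convex or Totally Afflicted).** *Suppose that the interior of a Borel set $H\subseteq\mathbb R^d$ has a nonconvex connected component. For every $\varepsilon\in(0,1)$, there are a point $\theta\notin H$ and a positive definite $\Sigma$ of arbitrarily small norm such that, under (iii),*

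$$
P_\theta[\Pi_X(H)>1-\varepsilon]>1-\varepsilon.
$$

*Consequently, for any fixed $c\in(0,1)$, an open connected hypothesis is safe at level $c$ for every $\Sigma$ if and only if it is convex.*

*Proof.* Let $O$ be the nonconvex component. The first step is a variant of the classical local tests for convexity [21].

*Step 1 (A Punctured Segment).* We find a point $\theta_0\notin O$ and a vector $v\neq0$ such that $\theta_0+\tau v\in O$ for all small $\tau\ne0$.

If the relation $[p,q]\subseteq O$ were transitive on $O$, it would be an equivalence relation with open classes, and $O$ would be convex. So there are points $p,q,r$ with $[p,q]\cup[q,r]\subseteq O$ and $[p,r]\not\subseteq O$. They are not collinear.

Prolong the two segments slightly beyond $p$ and $r$, staying inside $O$. This gives a triangle with two sides in $O$ and a point of its relative interior outside $O$. Choose affine coordinates $(y,z)$ on its plane in which the triangle is $\{|y|\le z\le1\}$ and those two sides are $z=|y|$.

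The part $F$ of the triangle outside $O$ is compact, and it contains a point of height $z_1<1$. Fix $0<\eta<1-z_1$, and let $\theta_0=(y_0,z_0)$ minimize $h(y,z)=z-\eta y^2$ over $F$. Then $z_0\le z_1+\eta<1$, so $\theta_0$ lies in the relative interior of the triangle. With $v=(1,2\eta y_0)$, we have

$$
h(\theta_0+\tau v)=h(\theta_0)-\eta\tau^2.
$$

For small $\tau\neq0$, the point $\theta_0+\tau v$ is therefore in the triangle but not in $F$. Hence it is in $O$.

*Step 2 (Choice of the Design).* Put $\Sigma=a^2vv^\top+b^2I$. Since $O$ is open, the portmanteau theorem gives

$$
\liminf_{b\downarrow0}N(\theta_0,2\Sigma)(O)\ge P[\theta_0+\sqrt2a\xi v\in O].
$$

The right side tends to $1$ as $a\downarrow0$. So we can choose arbitrarily small $a,b>0$ with $N(\theta_0,2\Sigma)(H)>1-\varepsilon^2$.

The point $\theta_0$ lies on the boundary of the component $O$, so it is not interior to $H$. By continuity, some nearby $\theta\notin H$ satisfies the same strict inequality. By (5), $\mathbb E_\theta[1-\Pi_X(H)]<\varepsilon^2$, and Markov's inequality proves the first claim.

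For the second claim, take $\varepsilon<\min(c,1-c)$ in the nonconvex case, and use Corollary 6.1 in the convex case. $\square$

## 5. False Confidence in Large Samples

We now let the sample size grow. We first treat smooth hypotheses under Gaussian noise, and then arbitrary hypotheses in regular models.

### 5.1. Setup

**(iv)** *Smooth prior and boundary.* We have $X\sim N(\theta,\sigma^2I)$ on $\mathbb R^d$. The prior has density $e^{-V}$, with $V:\mathbb R^d\to\mathbb R$ convex and $C^2$. The hypothesis $H$ is a nonempty bounded open set with $C^3$ boundary.

Here $\sigma\downarrow0$ corresponds to a growing sample, and Theorem 4 applies to $X/\sigma$. Let $\nu$ be the outer unit normal of $H$. Let $\kappa$ be the sum of the principal curvatures of $\partial H$, taken positive for balls. The *weighted mean curvature* is

$$
\kappa_V=\kappa-\nabla V\cdot\nu.
$$

For the second result, let $\Pi_n$ be the posterior after $n$ observations from a model with open parameter set $\Theta\subseteq\mathbb R^d$, and fix $\theta\in\Theta$.

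**(v)** *Bernstein–von Mises property.* There are a positive definite matrix $\Sigma$ and random vectors $X_n$ converging in law to $N(0,\Sigma)$ under $P_\theta$. The total variation distance between $N(X_n,\Sigma)$ and the posterior law of $\sqrt n(\vartheta-\theta)$ tends to zero in $P_\theta$-probability.

By [22, Theorem 10.1], condition (v) holds for i.i.d. models that are differentiable in quadratic mean at $\theta$ with nonsingular Fisher information, under two further assumptions. The prior must have a density that is continuous and positive at $\theta$. There must also be uniformly consistent tests of $\theta$ against the complement of each of its neighborhoods.

For $\theta\notin H$, we call $H$ *asymptotically afflicted at level $c$* if

$$
\limsup_nP_\theta[\Pi_n(H)>c]>1-c.
$$

The relevant geometric quantity is the scaled volume of $H$ in the emptiest half-ball around $\theta$,

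$$
e(r)=r^{-d}\min_{|v|=1}\operatorname{Leb}\{\vartheta\in H:|\vartheta-\theta|<r,\ v\cdot(\vartheta-\theta)>0\}.
$$

### 5.2. Main Results

**Theorem 10 (Zero-One Law for Smooth Hypotheses).** *Assume (iv).*

*(a) If $\kappa_V>0$ everywhere on $\partial H$, then $c^\star(H)\to0$ as $\sigma\downarrow0$.*

*(b) If $\kappa_V<0$ somewhere on $\partial H$, then $c^\star(H)\to1$ as $\sigma\downarrow0$.*

**Theorem 11 (Regular Models).** *Assume (v), and let $H$ be a Borel set with $\theta\notin H$.*

*(a) If $H$ is asymptotically afflicted at some level, then it is so at every lower level.*

*(b) $H$ is asymptotically afflicted at no level if and only if $e(r)\to0$ as $r\downarrow0$.*

*(c) Suppose that $(H-\theta)/r$ converges locally in measure to a set $C$ as $r\downarrow0$. Then $H$ is asymptotically afflicted exactly at the levels below $c^\star(C,0)$, computed in model (iii).*

The first theorem needs an expansion near the boundary. Its curvature and prior terms are classical [8, 19]. We give a proof because we need uniformity in $\theta$.

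Let $s$ be the signed distance to $\partial H$, positive in $H$. For some $\delta>0$, it is $C^3$ on a neighborhood of the compact set $\{|s|\le3\delta\}$, with $|\nabla s|=1$ there. On $\partial H$, we have $\nabla s=-\nu$ and $\Delta s=-\kappa$ [11, Lemmas 14.16 and 14.17]. Put $D=\Delta s-\nabla V\cdot\nabla s$, so that $D=-\kappa_V$ on $\partial H$.

**Lemma 12 (Boundary Expansion).** *Assume (iv), and fix $t\in\mathbb R$. As $\sigma\downarrow0$, uniformly over $|s(\theta)|\le\delta$,*

$$
P_\theta\big[\Pi_X(H)>\Phi(t)\big]=\Phi\Big(\frac{s(\theta)}\sigma-t+\sigma D(\theta)\Big)+o(\sigma).
$$

*Proof.* In Steps 1 and 2, all bounds are uniform over $|s(x)|\le2\delta$ and $a\in\mathbb R$.

*Step 1 (Sampling Law).* Put $\xi=\nabla s(x)\cdot Z$ and $G=\frac12Z^\top\nabla^2s(x)Z$. Differentiating $|\nabla s|^2=1$ gives $\nabla^2s\,\nabla s=0$, so $G$ is independent of $\xi$. Also, $\mathbb EG=\frac12\Delta s(x)$ and $\mathbb EG^2=O(1)$.

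The event $|Z|\le\sigma^{-1/6}$ has probability $1-O(\sigma^2)$. On this event, Taylor's theorem gives

$$
s(x+\sigma Z)/\sigma=s(x)/\sigma+\xi+\sigma G+O(\sigma^{3/2}).
$$

Since $\xi$ has a bounded density and is independent of $G$, the events $\{s(x+\sigma Z)>\sigma a\}$ and $\{s(x)/\sigma+\xi+\sigma G>a\}$ differ on a set of probability $O(\sigma^{3/2})$. Conditioning on $G$, and using that $\Phi''$ is bounded, we obtain

$$
P[s(x+\sigma Z)>\sigma a]=\Phi\Big(\frac{s(x)}\sigma-a+\frac\sigma2\Delta s(x)\Big)+O(\sigma^{3/2}). \tag{6}
$$

*Step 2 (Posterior).* We have $\Pi_x(H)=\mathbb E[RJ]/\mathbb E[R]$, where

$$
J=\mathbf 1[s(x+\sigma Z)>0],\qquad R=e^{V(x)-V(x+\sigma Z)}.
$$

Moreover, $\mathbb E|R-1+\sigma\nabla V(x)\cdot Z|=O(\sigma^2)$. This follows from Taylor's theorem on $\{\sigma|Z|\le1\}$, and from the convexity bound $R\le e^{\sigma|\nabla V(x)||Z|}$ on the complement.

By Step 1, $J$ differs from $\mathbf 1[\xi>-s(x)/\sigma]$ with probability $O(\sigma)$. The Cauchy–Schwarz inequality then gives

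$$
\mathbb E[JZ]=\varphi(s(x)/\sigma)\nabla s(x)+O(\sigma^{1/2}).
$$

Put $\beta=\frac12\Delta s-\nabla V\cdot\nabla s$. Combining these estimates with (6) at $a=0$, we get

$$
\Pi_x(H)=\Phi\big(s(x)/\sigma+\sigma\beta(x)\big)+O(\sigma^{3/2}). \tag{7}
$$

*Step 3 (Composition).* Fix $\varepsilon>0$, and put $a_\pm=t-\sigma\beta(\theta)\pm2\varepsilon\sigma$. The event $|X-\theta|\le\sigma^{5/6}$ has probability $1-O(\sigma^2)$. For small $\sigma$, it implies $|s(X)|\le2\delta$ and $|\beta(X)-\beta(\theta)|\le\varepsilon$. On this event, for small $\sigma$, (7) gives

$$
s(X)>\sigma a_+\ \Longrightarrow\ \Pi_X(H)>\Phi(t)\ \Longrightarrow\ s(X)>\sigma a_-.
$$

Apply (6) with $x=\theta$ and $a=a_\pm$. Since $\beta+\frac12\Delta s=D$ and $\varepsilon$ is arbitrary, the claim follows. $\square$

*Proof of Theorem 10.* Fix $c=\Phi(t)\in(0,1)$.

*Part (a).* Shrink $\delta$ so that $D\le-k$ on $\{|s|\le\delta\}$, for some $k>0$. If $-\delta\le s(\theta)\le0$, Lemma 12 bounds the left side of (1) by $\Phi(-t-\sigma k)+o(\sigma)$. This is below $1-c$ for small $\sigma$.

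If $s(\theta)<-\delta$, then $s(X)<-\delta/2$ with probability $1-o(1)$, uniformly in $\theta$. Consider any $x$ with $s(x)<-\delta/2$. The posterior has density proportional to $e^{-W}$, where

$$
W(\vartheta)=V(\vartheta)+|\vartheta-x|^2/(2\sigma^2).
$$

Its mode $\hat\vartheta$ satisfies $x=\hat\vartheta+\sigma^2\nabla V(\hat\vartheta)$. Since $\nabla V$ is bounded on the compact set $\{s\ge-\delta/4\}$, we must have $s(\hat\vartheta)<-\delta/4$ once $\sigma$ is small. Integration by parts and strong convexity give

$$
d=\mathbb E_{\Pi_x}\big[\nabla W(\vartheta)\cdot(\vartheta-\hat\vartheta)\big]\ge\sigma^{-2}\,\mathbb E_{\Pi_x}|\vartheta-\hat\vartheta|^2.
$$

Hence $\Pi_x(H)\le16d\sigma^2/\delta^2<c$ for small $\sigma$, and the left side of (1) is $o(1)$.

Thus $H$ is safe at level $c$ for all small $\sigma$. By Theorem 4(a), $c^\star(H)\le c$.

*Part (b).* Take $\theta\in\partial H$ with $D(\theta)>0$. It lies outside $H$, because $H$ is open. By Lemma 12, the left side of (1) equals $\Phi(-t+\sigma D(\theta))+o(\sigma)$, which exceeds $1-c$ for small $\sigma$. So $c^\star(H)>c$. $\square$

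*Proof of Theorem 11.* In this proof, $\Pi_x=N(x,\Sigma)$ and $X\sim N(0,\Sigma)$.

*Subsequential limits.* Let $g_n$ be the indicator of $\sqrt n(H-\theta)$. Every subsequence has a further subsequence along which $g_n$ converges weak$^\star$ in $L^\infty(\mathbb R^d)$ to some $g$ with values in $[0,1]$.

The functions $x\mapsto\Pi_x(g_n)$ are equicontinuous, so along this subsequence they converge to $\Pi_x(g)$ uniformly on compact sets. By (v), $\Pi_n(H)-\Pi_{X_n}(g_n)\to0$ in probability. Hence, along the subsequence,

$$
\Pi_n(H)\ \text{converges in law to}\ \Pi_X(g). \tag{8}
$$

Theorem 4 applies to $\Pi_X(g)$. Indeed, it is the posterior probability of $\{(\vartheta,w):w<g(\vartheta)\}$ under the flat prior on $\mathbb R^d\times[0,1]$.

*Part (a).* Let $H$ be asymptotically afflicted at level $c$, and let $0<c'<c$. Take a subsequence attaining the limit superior at level $c$, along which (8) holds. The portmanteau theorem gives $P[\Pi_X(g)\ge c]>1-c$.

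Therefore $P[\Pi_X(g)>c'']>1-c''$ for some $c''\in(c',c)$. By Theorem 4(a), $P[\Pi_X(g)>c']>1-c'$. A second use of the portmanteau theorem shows that $H$ is asymptotically afflicted at level $c'$.

*Part (b).* Suppose that $e(r)\to0$, and let $g$ be any subsequential limit. For each $R>0$, the integral of $g_n$ over some half-ball of radius $R$ centered at $0$ equals $R^de(R/\sqrt n)$, which tends to zero. By compactness of the sphere, $g$ vanishes almost everywhere on some half-ball of radius $R$.

Letting $R\to\infty$ and using compactness again, $g$ vanishes almost everywhere on a half-space at $0$. So $\Pi_X(g)$ is bounded by a uniform variable, and $P[\Pi_X(g)\ge c]\le1-c$. This holds for every subsequential limit. By (8), $H$ is asymptotically afflicted at no level.

Conversely, suppose that $e(r_k)\ge\eta>0$ along some sequence $r_k\downarrow0$. Put $n_k=\lfloor r_k^{-2}\rfloor$. For large $k$,

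$$
e(n_k^{-1/2})\ge(r_k\sqrt{n_k})^d\,e(r_k)\ge\eta/2.
$$

Any limit $g$ of a subsequence of $(g_{n_k})$ thus has integral at least $\eta/2$ over every unit half-ball centered at $0$. Lemma 7 gives $P[\Pi_X(g)>c]>1-c$ for small $c$. By (8), $H$ is asymptotically afflicted at those levels.

*Part (c).* Here (8) holds along the full sequence, with $g=\mathbf 1_C$. The map $x\mapsto\Pi_x(C)$ is real analytic. If it is not constant, then $\Pi_X(C)$ has no atoms. If it is constant, uniqueness of Laplace transforms makes $\mathbf 1_C$ constant almost everywhere, so the value is $0$ or $1$.

In both cases, $P_\theta[\Pi_n(H)>c]\to P[\Pi_X(C)>c]$ for every $c\in(0,1)$. Theorem 4(a) completes the proof. $\square$

### 5.3. Implications

An expansion at a fixed level says nothing about thresholds that approach one as the sample grows. Theorem 10(a) covers them. Beyond a finite sample size, the hypothesis is exactly safe for all false parameters and all levels $c\ge1/2$ at once.

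The curvature condition is easy to evaluate. Under the ridge prior $N(0,\tau^2I)$, the hypothesis $|\vartheta|<R$ has

$$
\kappa_V=\frac{d-1}{R}-\frac{R}{\tau^2}.
$$

Its critical level tends to $0$ if $R<\tau\sqrt{d-1}$, and to $1$ if $R>\tau\sqrt{d-1}$. Under the flat prior in $\mathbb R^3$, a thin solid torus has positive mean curvature. It is therefore eventually safe at all high levels under an isotropic design, although Theorem 9 makes it totally afflicted under other designs.

Theorem 11 identifies the false confidence that more data cannot remove. If $\partial H$ is a $C^1$ surface near $\theta$ with $H$ on one side, then $e(r)\to0$, and any excess in (1) vanishes in the limit. At a reentrant corner, $e(r)$ stays bounded away from zero. The excess then persists under every likelihood and prior satisfying (v).

## 6. Conclusion

We determined which hypotheses are afflicted with false confidence in the Gaussian location model. The safe ones are the open convex sets, enlarged by null sets. Every other hypothesis is afflicted exactly below a positive critical level. At a given parameter, that level equals one only when the hypothesis properly contains a half-space through the parameter, up to null sets. The critical level exists for all log-concave priors, including Gaussian processes, and a local half-space condition governs all regular parametric models.

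Three questions remain. First, Theorem 10 leaves open the case in which $\kappa_V$ is nonnegative and vanishes somewhere. Second, we do not know whether a finite-sample critical level exists for classification likelihoods, or when the noise variance is unknown. Third, Remark 2 shows that it need not exist without log-concavity, so Bayesian neural networks and spike-and-slab priors require a different description.
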